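# A Short Proof of the Local Sampling Theorem for Streams of Diracs: Strang-Fix meets Lagrange

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take a kernel whose support has length $L$ and whose shifts reproduce the polynomials of degree up to $2K-1$. Dragotti, Vetterli and Blu stated that its samples, taken with period $T$, determine any stream of Diracs having at most $K$ Diracs in every interval of length $2KLT$. We prove this theorem with one counting argument and one polynomial. No linear system is solved and the zero samples need no analysis. The argument is local and allows streams that are infinite in both directions. Small changes give the corresponding theorems for differentiated Diracs, for piecewise polynomials that vanish far to the left and, under a non-aliasing condition, for kernels that reproduce exponentials.

## I. Introduction

A stream of Diracs is not bandlimited, yet it can be determined by uniform samples

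$$y_n=\langle x(t),\varphi(t/T-n)\rangle,\qquad n\in\mathbb Z .$$

Vetterli, Marziliano and Blu developed this idea in their theory of signals with finite rate of innovation [2]. Dragotti, Vetterli and Blu [1] extended it to all compactly supported kernels that reproduce enough polynomials. Their central result [1, Theorem 2] concerns infinite streams. If the kernel has support length $L$ and reproduces degree $2K-1$, then a stream with at most $K$ Diracs in every interval of length $2KLT$ is determined by its samples.

The argument in [1] has two parts. A group of $K$ Diracs is recovered from its moments through an annihilating filter, a Yule-Walker system and a Vandermonde system. An infinite stream is then divided into such groups by locating runs of zero samples. The second part is delicate, because a sample can also vanish by cancellation. The rule that deals with this is given without proof, and Section V shows that it can fail. Later work on infinite streams includes schemes for separated bursts [3] and a sequential algorithm [4].

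For finite streams there is a classical shortcut: subtract two candidate signals and interpolate on the support of the difference. Subtraction underlies the union-of-subspaces theory of Lu and Do [5], and the link with interpolation is spelled out for Fourier measurements in [6, Theorem 3]. We borrow this idea, and we borrow from [1] the idea of cutting a stream at long gaps.

Our contribution is to apply the cut to the *difference* of the two candidates. Both sets of locations are then available, so the gaps never have to be detected from the samples. The window $2KLT$ is just long enough to limit each piece of the difference to $2K$ points, and one Lagrange polynomial finishes the proof. To our knowledge, this proof of the infinite-stream theorem has not appeared before.

Section II fixes the notation. The proof is in Section III-A, and the rest of Section III extends it to differentiated Diracs and piecewise polynomials. Section IV treats exponentials, Section V gives two examples, and Section VI concludes.

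## II. Signals and Kernels

Rescaling time reduces every statement to the case $T=1$, which we use in all proofs. We write $\varphi_n(t)=\varphi(t-n)$.

### A. Signals

A *stream of Diracs* is a sum $x(t)=\sum_k a_k\delta(t-t_k)$ with non-zero real or complex amplitudes and distinct locations, finitely many in each bounded interval. Its samples are $y_n=\sum_k a_k\varphi_n(t_k)$. We call the stream *admissible* if every closed interval of length $2KL$ contains at most $K$ of its locations. Here $K\ge1$ is a fixed integer and $L$ is the support length defined next.

### B. Kernels

The kernel has *support length* $L$ if it vanishes outside a closed interval $I$ of length $L$ containing the origin, for instance $[-L/2,L/2]$. Thus $\varphi_n$ vanishes outside $I_n=n+I$.

The kernel *reproduces* a function $p$ if there are coefficients $c_n$ such that

$$p(t)=\sum_{n\in\mathbb Z}c_n\varphi_n(t)\qquad\text{for all }t. \tag{1}$$

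On a bounded interval only finitely many terms are non-zero. The kernel *reproduces degree* $N$ if (1) can be satisfied for every polynomial of degree at most $N$. This is the property supplied by the Strang-Fix conditions [7] and assumed in [1].

## III. Uniqueness with Kernels that Reproduce Polynomials

### A. Streams of Diracs

Let $\varphi$ reproduce degree $N\ge 2K-1$, and let $x$ and $\tilde x$ be two different admissible streams. Write

$$e=x-\tilde x=\sum_{s\in S}b_s\,\delta(t-s),\qquad b_s\ne0,$$

and fix $t_0\in S$. We show in two steps that $e$ has a non-zero sample.

**1. Cut at the long gaps.** Split $S$ wherever two consecutive points are more than $L$ apart, and let $C$ be the piece containing $t_0$. Then $C$ has at most $2K$ points. Otherwise $2K+1$ consecutive points of $C$ would fit in an interval of length $2KL$, where $x$ and $\tilde x$ have at most $K$ Diracs each.

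**2. Test against one polynomial.** The polynomial

$$p(t)=\prod_{s\in C\setminus\{t_0\}}(t-s)$$

has degree at most $2K-1$, so it has an expansion (1). Keep only the finitely many terms whose interval meets $C$:

$$f=\sum_{n\in J}c_n\varphi_n,\qquad J=\{n: I_n\cap C\neq\emptyset\}.$$

The discarded terms vanish on $C$, so $f=p$ on $C$. The retained terms vanish on $S\setminus C$, whose points are more than $L$ away from $C$, so $f=0$ there. Hence

$$\sum_{n\in J}c_n\langle e,\varphi_n\rangle=\langle e,f\rangle=\sum_{s\in C}b_s\,p(s)=b_{t_0}\,p(t_0)\neq0, \tag{2}$$

and $\langle e,\varphi_n\rangle\ne0$ for some $n\in J$. □

Every point of $C$ is within $(2K-1)L$ of $t_0$, so every $n\in J$ satisfies $|n-t_0|\le 2KL$. We have therefore proved the following result, whose first assertion is Theorem 2 of [1].

**Theorem 1.** *Let $\varphi$ have support length $L$ and reproduce degree $N\ge2K-1$. Among streams with at most $K$ Diracs in every interval of length $2KLT$, the samples $y_n=\langle x(t),\varphi(t/T-n)\rangle$ determine $x$ uniquely. Moreover, the amplitude of $x$ at any point $t_0$ (zero if there is no Dirac there) is determined by the samples with $|nT-t_0|\le2KLT$.*

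A stream with at most $K$ Diracs in total is admissible, so the finite case [1, Theorem 1] is included.

*Remark 1 (endpoints).* If $\varphi$ vanishes at an endpoint of $I$, remove that endpoint from $I$ and cut at the gaps of length at least $L$. The $2K+1$ points of Step 1 then span less than $2KL$, so the bound on the number of Diracs is needed only for open intervals. This covers continuous kernels and the convention of [1] that a Dirac affects at most $L$ samples. The same remark applies to the theorems below.

*Remark 2 (reconstruction).* Like the theorem in [1], Theorem 1 asserts uniqueness. It also justifies a finite local reconstruction. Cut $x$ itself as in Step 1. Each piece has at most $K$ Diracs, and the corresponding sets $J$ are disjoint blocks of consecutive indices, of diameter at most $KL$. Taking $p=t^m$ in Step 2 expresses the moments of a piece through the samples in its block. Prony's method computes a stream of at most $K$ Diracs from its moments of orders $0,\dots,2K-1$ [1], [2].

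To find $x$ on $[0,1]$, try the finitely many families of such blocks meeting $[-2KL,\,2KL+1]$. Accept any admissible outcome that matches the samples in that range. The true family is accepted, and by Theorem 1 every accepted outcome is correct on $[0,1]$. We make no claim of efficiency for this search.

### B. Streams of Differentiated Diracs

Now let

$$x(t)=\sum_k\sum_{r=0}^{R_k-1}a_{k,r}\,\delta^{(r)}(t-t_k),$$

where the location $t_k$ is said to carry $R_k$ weights. So that the samples are defined, we assume that $\varphi$ has derivatives of all the orders that occur. Suppose that every interval of length $2KL$ contains at most $K$ locations, carrying at most $\hat K$ weights in total, and that $N\ge 2\hat K-1$.

Let $e\ne0$ be the difference of two such streams and $S$ its support. At $s\in S$, let $b_s\delta^{(r_s)}(t-s)$ be the non-zero term of $e$ of highest order. Step 1 is unchanged. It places $C$ inside one interval of length $2KL$, so $\sum_{s\in C}(r_s+1)\le2\hat K$. In Step 2, put $r=r_{t_0}$ and use

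$$p(t)=(t-t_0)^{r}\prod_{s\in C\setminus\{t_0\}}(t-s)^{r_s+1},$$

which has degree at most $2\hat K-1$.

The derivatives of $\varphi_n$ also vanish outside $I_n$. Hence those of $f$ agree with those of $p$ on $C$, and vanish on $S\setminus C$. Only one term of $e$ contributes, and

$$\langle e,f\rangle=(-1)^r\,r!\;b_{t_0}\prod_{s\in C\setminus\{t_0\}}(t_0-s)^{r_s+1}\ne0 .$$

So $e$ has a non-zero sample, and we obtain Theorem 3 of [1].

**Theorem 2.** *Let $\varphi$ have support length $L$, reproduce degree $N\ge2\hat K-1$, and be differentiable to the orders that occur in the streams. Among streams of differentiated Diracs with at most $K$ locations and $\hat K$ weights in every interval of length $2KLT$, the samples determine $x$ uniquely.*

### C. Piecewise Polynomial Signals

Consider signals of the form

$$x(t)=\sum_{k\ge0}\sum_{r=0}^{R-1}a_{k,r}(t-t_k)_+^r,\qquad t_0<t_1<\cdots. \tag{3}$$

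Theorem 4 of [1] reduces to Theorem 2 above by finite differences. The reduction is that of [1], and we include its details.

**Theorem 3.** *Let $\varphi$ be integrable, have support length $L$ and reproduce degree $N\ge0$, where $N+R\ge2KR-1$. Among signals (3) with at most $K$ breakpoints in every interval of length $2K(L+R)T$, the samples determine $x$ uniquely.*

*Proof:* Put $A\varphi(t)=\int_{t-1}^t\varphi(u)\,du$. This kernel is absolutely continuous, has support length $L+1$, and has derivative $\varphi_0-\varphi_1$ almost everywhere.

It also reproduces degree $N+1$. Applying $A$ to an expansion of the constant $1$ shows that it reproduces constants. If $\deg q\le N+1$, write $q'=\sum_nc_n\varphi_n$ and choose $d_n$ with $d_n-d_{n-1}=c_n$. Then $\sum_nd_nA\varphi(t-n)$ has derivative $q'$, so it differs from $q$ by a constant.

Consequently $\psi=A^R\varphi$ is of class $C^{R-1}$, has support length $L+R$ and reproduces degree $N+R$. Integration by parts gives

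$$\langle x^{(R)},\psi_n\rangle=(-1)^R\langle x,\psi_n^{(R)}\rangle=(-1)^R\sum_{i=0}^R(-1)^i\binom Ri y_{n+i}.$$

Now $x^{(R)}=\sum_{k,r}r!\,a_{k,r}\,\delta^{(R-r-1)}(t-t_k)$. Theorem 2, applied to $\psi$ with $\hat K=KR$, shows that the samples determine $x^{(R)}$. This fixes $x$, which vanishes to the left of its first breakpoint. □

## IV. Kernels that Reproduce Exponentials

Suppose that $\varphi$ reproduces $e^{(\alpha_0+m\lambda)t}$ for $m=0,\dots,2K-1$. In Step 2 of Section III-A, take

$$p(t)=e^{\alpha_0t}\prod_{s\in C\setminus\{t_0\}}\bigl(e^{\lambda t}-e^{\lambda s}\bigr).$$

This is a combination of the reproduced exponentials, and it vanishes on $C\setminus\{t_0\}$. The points of $C$ are within $(2K-1)L$ of $t_0$. So $p(t_0)\neq0$, and (2) holds, provided that

$$e^{\lambda u}\neq1\qquad\text{for }0<u\le(2K-1)L. \tag{4}$$

Condition (4) is satisfied if $\operatorname{Re}\lambda\ne0$, and also if $\lambda=j\omega$ with $0<|\omega|(2K-1)L<2\pi$.

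**Theorem 4.** *Let $\varphi$ have support length $L$ and reproduce $e^{(\alpha_0+m\lambda)t}$ for $m=0,\dots,N$, where $N\ge2K-1$ and $\lambda$ satisfies (4). Among streams with at most $K$ Diracs in every interval of length $2KLT$, the samples determine $x$ uniquely.*

This is Theorem 5 of [1] with the added hypothesis (4). Some hypothesis of this kind is necessary. Let $\varphi(t)=(1+e^{3\pi jt})/2$ on $[0,2)$ and $\varphi(t)=0$ elsewhere. Then $\sum_n\varphi_n=1$ and $\sum_n(-1)^n\varphi_n=e^{3\pi jt}$, so the other assumptions hold with $K=1$. Yet $\delta(t)$ and $\delta(t-2/3)$ have the same samples.

## V. On the Window Length and the Zero Samples

Nothing in this section is needed for the proofs above. Let $\beta$ be the B-spline of degree $2K-1$. It is positive on $(0,2K)$, vanishes elsewhere, satisfies $\sum_n\beta(t-n)=1$ and reproduces degree $2K-1$ [8]. For an integer $M\ge1$, set

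$$\varphi(t)=\tfrac12\bigl[\beta(t)+\beta(t-M)\bigr],\qquad L=M+2K .$$

If $q=\sum_nc_n\beta(t-n)$, then $\sum_nc_n\varphi_n=\frac12[q(t)+q(t-M)]$. This operation preserves leading terms, so $\varphi$ also reproduces degree $2K-1$.

*Example 1 (the window).* The streams $\sum_k\delta(t-2kM)$ and $\sum_k\delta(t-(2k+1)M)$ both have the samples $\frac12\sum_i\beta(iM-n)$. Each has at most $K$ Diracs in every interval shorter than $2KM=2K(L-2K)$. Therefore no window of length $cKL$ with $c<2$ makes Theorem 1 true for all kernels.

*Example 2 (the zeros).* The algorithm of [1, Section III-A.2] examines $2KL$ samples, starting from the first non-zero one, and cuts at the longest run of zeros. Take $K=3$, $M=100$ and the admissible stream $x=\delta(t)-\delta(t-100)+\delta(t-350)$. Then

$$2y_n=\beta(-100-n)-\beta(100-n)+\beta(250-n)+\beta(350-n),$$

which is non-zero exactly for $n$ in $[-105,-101]$, $[95,99]$, $[245,249]$ and $[345,349]$.

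Among the $636$ samples examined, the runs of zeros have lengths $195$, $145$, $95$ and $181$. The rule therefore isolates the first block, whose samples add up to $1/2$. But the samples of any group of Diracs of $x$ add up to an integer, since $\sum_n\varphi_n=1$. The rule thus fails for this kernel, while Theorem 1 still applies.

## VI. Conclusions

The local sampling theorem of [1] follows from two facts. The difference of two admissible streams splits into pieces of at most $2K$ points that share no sample, and a polynomial of degree at most $2K-1$ singles out any point of such a piece. Changing this test function handles differentiated Diracs and, when there is no aliasing, exponential kernels. All the results concern exact samples; noise and fast algorithms are not addressed.
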